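\documentclass{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\deft}[1]{\textbf{#1}}

\title{A complexity dichotomy for\\ random order preserving clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering of a strictly partially ordered set is order preserving if its clusters can be ordered compatibly with the data. We ask when a random order preserving clustering can be drawn in polynomial time. We consider product priors, which give a cluster of size $j$ the weight $w_j$. The $w_j$ are assumed to be positive, rational and efficiently computable, and to be the cumulants of a non-negative random variable $M$ with an exponential moment. This class contains the uniform distribution, the Chinese restaurant process and the generalised gamma priors.

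We prove a complete dichotomy for this class. If $M$ is exponential or geometric, up to shift and scale, then approximate sampling and counting take polynomial time on all posets. For every other $M$, it is NP-hard to approximate the normalising constant on $n$ elements within a factor $\exp(n^{1-\varepsilon})$, and there is no polynomial time sampler unless NP $=$ RP. In particular, unless NP $=$ RP, the order preserving Chinese restaurant process can be sampled efficiently if and only if its concentration parameter is exactly $1$.
\end{abstract}

\noindent\textbf{Keywords} Order preserving clustering $\cdot$ Partial dendrogram $\cdot$ Product partition model $\cdot$ Approximate counting $\cdot$ Markov chain Monte Carlo

\section{Introduction}

Random partitions are a basic tool in cluster analysis. They serve as priors in Bayesian clustering, as null models when clusterings are compared, and as a source of candidates in randomised search. On an unstructured set, the usual random partitions are easy to generate.

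\citet{Bak} developed a theory of clustering for sets that carry a strict partial order. It requires that $a<b$ implies $[a]<'[b]$, where $<'$ is a strict order on the clusters. In this paper we determine which of the usual random partitions can still be generated under this requirement.

\subsection{Motivating use case}

Randomness enters Bakkelund's method twice. The optimal partial dendrogram is approximated by the best of several random ones, generated by breaking ties at random. The result is then scored by an adjusted Rand index, whose null model is the uniform distribution on all partitions.

The choice of null model matters for such indices \citep{GA}, and this one ignores the order. Two time series of $n$ events each have only $\binom{2n}{n}$ order preserving clusterings, a vanishing fraction of all partitions. One would like to condition the null model on order preservation, but rejection sampling is then useless. A Bayesian version of the method meets the same obstacle before any data are seen.

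\subsection{Problem overview}

Fix positive numbers $w_1,w_2,\dots$, and give a partition $\pi$ the weight $w(\pi)=\prod_{B\in\pi}w_{|B|}$. For a finite strict poset $X$, let $Z_w(X)$ be the total weight of the order preserving partitions. We wish to estimate $Z_w(X)$, and to draw an order preserving partition with probability $w(\pi)/Z_w(X)$.

For the usual choices of weights, $w_j$ is the $j$-th cumulant of a non-negative random variable $M$. The uniform distribution has $w_j=1$, and $M$ is Poisson. The Ewens distribution, or Chinese restaurant process, has $w_j=\theta(j-1)!$, and $M$ is gamma distributed with shape $\theta$. More generally, a partition sampled from a homogeneous normalised completely random measure has this form conditionally on one latent variable \citep{JLP}.

\subsection{Outline of our method and contributions}

Our main result is Theorem~\ref{thm:main}. It concerns positive, rational, efficiently computable weights that are the cumulants of some $M\ge0$ with an exponential moment.

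\begin{quote}\bfseries\itshape
Unless NP $=$ RP, such a prior can be sampled in polynomial time under order constraints if and only if $M$ is exponential or geometric, up to shift and scale.
\end{quote}

For hardness, we show that a non-zero $3\times3$ Hankel determinant gives rise to a poset of width four whose random clusterings have two macroscopically different phases. We couple many such posets so that the phases encode a maximum cut. Adding isolated elements perturbs the determinant, and only memoryless laws keep it at zero under all these perturbations.

For the algorithms, we replace each element by an interval of random length. In the exponential case, this turns the problem into sampling from a polytope. In the geometric case, it gives a distribution on lattice points, for which we prove a mixing theorem.

\subsubsection{Summary of contributions}

Besides the dichotomy, we highlight:
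\begin{itemize}
\item A hardness theorem that does not require $M$ to exist (Theorem~\ref{thm:hard}).
\item A mixing inequality for integer schedules under precedence constraints (Theorem~\ref{thm:mix}).
\item Polynomial time approximate counting and sampling of the weak order extensions of any poset (Corollary~\ref{cor:ex}).
\end{itemize}

\subsection{Related work}

\subsubsection{Order preserving clustering}
\citet{Bak,Bak2} treats order preserving clustering as an optimisation problem, and proves NP-hardness of the objectives considered. There the difficulty involves a measure of similarity. Our instances consist of the order alone. Product priors on unordered sets are described by \citet{Har} and \citet{Pit}.

\subsubsection{Linear extensions and poset cones}
Counting linear extensions is \#P-complete \citep{BW}, but they can be sampled and approximately counted in polynomial time \citep{DFK,BD}; see \citet{Wang} for recent bounds. \citet{DKR} study order preserving partitions under the name $P$-transverse partitions. Refining an identity of Zaslavsky, they give a bijection which shows that $Z_w$ counts linear extensions when $w_j=(j-1)!$. The tractability of that one prior therefore follows from known results. They also give the Ewens case of Lemma~\ref{lem:gf}. We know of no earlier classification of priors.

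\subsubsection{Techniques}
Section~\ref{sec:chains} uses the inversion formula of \citet{CF} and the pyramids of \citet{Vie}. Reducing maximum cut to two-phase gadgets is a strategy known from spin systems \citep{Sly}. The use of correlation inequalities on order preserving maps follows \citet{She}, and Lemma~\ref{lem:pin}(a) is a weighted form of a result of \citet{DDP}. Routing paths between coupled conditional distributions is the transport flow method of \citet{Chen}. The gadget and the particular coupling are, to our knowledge, new.

\subsection{Organisation of the remainder of this paper}
Section~\ref{sec:back} gives the definitions. Sections~\ref{sec:chains} and~\ref{sec:hard} prove hardness. Sections~\ref{sec:sched} and~\ref{sec:easy} give the algorithms. Section~\ref{sec:main} states the dichotomy and its consequences, and Section~\ref{sec:end} concludes.

\section{Background}\label{sec:back}

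\subsection{Regular partitions}

A \deft{ranking} of a finite strict poset $X$ is an ordered partition $(B_1,\dots,B_k)$ such that $x$ is in an earlier block than $y$ whenever $x<y$. Rankings are also called weak order extensions. A partition is \deft{regular}, or order preserving, if its blocks can be arranged into a ranking. Equivalently, the relation induced on the blocks has no cycles or loops.

Refinements of regular partitions are regular. Also, a regular partition of a subset $S\subseteq X$ stays regular when the elements of $X\setminus S$ are added as singletons, since transitivity lets a cycle bypass any singleton.

We write $X+X'$ for the disjoint union, and $X\oplus X'$ for the ordinal sum, in which all of $X$ lies below all of $X'$. Note that $Z_w(X\oplus X')=Z_w(X)Z_w(X')$.

\subsection{Cohesions}

\begin{definition}
A \deft{cohesion} is a sequence $w=(w_j)_{j\ge1}$ of positive reals such that $W(z)=\sum_jw_jz^j/j!$ has a positive radius of convergence. Put $f=e^{-W}$. The cohesion
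\begin{itemize}
\item is \deft{effective} if $w_j$ is rational and computable in time polynomial in $j$;
\item has \deft{mass} $M$ if $M\ge0$ is a random variable with $\E e^{zM}=e^{W(z)}$ near $0$;
\item is \deft{exceptional} if $f,f',f''$ are linearly dependent.
\end{itemize}
\end{definition}

We call $M$ \deft{memoryless} if, for some $b\ge0$, $d\ge0$ and $\kappa>0$,
\begin{equation}\label{eq:mem}
\E e^{zM}=\frac{e^{bz}}{1-\kappa(e^{dz}-1)/d},
\end{equation}
where $(e^{dz}-1)/d$ is read as $z$ when $d=0$. Thus $M-b$ is exponential if $d=0$, and is $d$ times a geometric variable on $\{0,1,\dots\}$ otherwise.

\begin{lemma}\label{lem:exc}
If an exceptional cohesion has a mass $M$, then $M$ is memoryless.
\end{lemma}
\begin{proof}
Since $w_2>0$, the functions $f$ and $f'$ are independent. So $f$ solves a second order linear equation with constant real coefficients. The function $1/\E e^{zM}$ continues $f$ analytically to the negative axis and is positive there. Hence $f$ does not oscillate, and the characteristic roots are real, say $-b\le-b+d$. As $f(0)=1$, we obtain \eqref{eq:mem} for some real $\kappa$. Positivity as $z\to-\infty$ gives $\kappa+d\ge0$, and $w_2=\kappa(\kappa+d)>0$ then gives $\kappa>0$. This identifies the law of $M$. Its least possible value is $b$, so $b\ge0$.
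\end{proof}

For $Y\ge0$ within the radius of convergence, the \deft{tilt} of $w$ is the cohesion $w^Y_j=W^{(j)}(Y)$. We write $Z=Z_w$ and $Z^Y=Z_{w^Y}$. Let $X+N$ denote $X$ with $N$ isolated elements added. These may join any block or form new blocks, so the exponential formula gives
\begin{equation}\label{eq:tilt}
\sum_{N\ge0}Z(X+N)\frac{Y^N}{N!}=e^{W(Y)}Z^Y(X).
\end{equation}
The identity also holds separately for each induced partition of $X$.

\subsection{Counting and sampling}

The cohesion is fixed, and the input is a poset on $n$ elements. Implicit constants, and the degrees of polynomial bounds, may depend on the cohesion.

\begin{definition}
A cohesion is \deft{tractable} if, in time polynomial in $n$ and $1/\varepsilon$, one can sample from $w(\pi)/Z_w(X)$ within total variation distance $\varepsilon$, and can estimate $Z_w(X)$ within a factor $1\pm\varepsilon$ with probability $3/4$.

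It is \deft{intractable} if both of the following hold. For every $\varepsilon>0$, approximating $Z_w(X)$ within a factor $\exp(n^{1-\varepsilon})$ is NP-hard under Turing reductions. A polynomial time sampler within total variation distance $1/2$ implies NP $=$ RP.
\end{definition}

\section{Disjoint chains}\label{sec:chains}

For $\mathbf n\in\mathbb N^m$, let $Z(\mathbf n)$ be the value of $Z$ on the disjoint union of chains of lengths $n_1,\dots,n_m$. Write $f(z)=\sum_j a_jz^j/j!$, and define
\[
D(x)=\sum_{S\subseteq\{1,\dots,m\}}a_{|S|}\prod_{i\in S}x_i .
\]
Let $D(x;Y)$ be the same polynomial for the tilt $w^Y$.

\begin{lemma}\label{lem:gf}
$\sum_{\mathbf n}Z(\mathbf n)x^{\mathbf n}=1/D(x)$ as formal power series.
\end{lemma}
\begin{proof}
A block of a regular partition is minimal exactly when all its elements are minimal. For $X\ne\emptyset$, sum $(-1)^{|\mathcal A|}w(\pi)$ over all regular $\pi$ and all sets $\mathcal A$ of minimal blocks of $\pi$. Summing over $\mathcal A$ first gives $0$. Grouping the terms by $S=\bigcup\mathcal A$ gives $\sum_{S\subseteq\min X}a_{|S|}Z(X\setminus S)$.
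\end{proof}

Call a positive vector $x$ \deft{subcritical} if the series converges at $x$. By Pringsheim's theorem, this happens if and only if $D(tx)>0$ for all $t\in[0,1]$. The condition is open, also jointly with $Y$, and is preserved when coordinates decrease. Call $x$ \deft{critical} if $tx$ is subcritical exactly for $t<1$. Each positive ray contains one critical point, and $D$ vanishes there. Likewise, if $x$ is subcritical and $y$ is positive, then $(x,ty)$ is critical at the first $t>0$ for which it is not subcritical.

Define the \deft{room} of a partition as $\sum_B w_{|B|+1}/w_{|B|}$. This is the logarithmic derivative of its tilted weight at $Y=0$. For critical $x$, put
\[
u_i(x)=-x_i\,\partial_iD(x),\qquad \rho(x)=-\partial_YD(x;0).
\]

\begin{lemma}\label{lem:crit}
Let $x$ be critical, with $m\ge2$ coordinates.
\begin{enumerate}
\item[(a)] All $u_i(x)$ and $\rho(x)$ are positive, and $x_i>x_j$ implies $u_i(x)>u_j(x)$.
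\item[(b)] If $\tilde x\ne x$ is critical, then $\sum_iu_i(x)\log(\tilde x_i/x_i)<0$.
\item[(c)] If $(\tilde x,Y)$ is close to $(x,0)$ and $D(\tilde x;Y)=0$, then $Z^Y(\mathbf n)=O(\tilde x^{-\mathbf n})$.
\item[(d)] Let $\mathbf n=Lu(x)+O(1)$ with $L$ large. The regular partitions with room at least $L\rho(x)-O(\sqrt L)$ have total weight at least $x^{-\mathbf n}e^{-O(\sqrt L)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{pyramid} is a regular partition with $n_1=1$ in which the block meeting the first chain lies above all other blocks. Let $G(x)$ be the weighted generating function of pyramids, and let $x'=(x_2,\dots,x_m)$. From any regular partition, repeatedly remove the lowest block meeting the first chain, together with all blocks below it. This factors the partition uniquely into $n_1$ pyramids followed by a partition with $n_1=0$. Hence
\begin{equation}\label{eq:ren}
D(x)=D(x')\,(1-G(x)).
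\end{equation}

We have $G(tx)<1$ for $t<1$, so $G(x)\le1$. Any partition with $n_1=0$ becomes a pyramid if we append blocks of new elements on the chains $\{2,3\},\dots,\{m-1,m\},\{m,1\}$, in this order. This map is injective and changes weights by a constant factor, so $x'$ is subcritical. Therefore $G$ converges in a neighbourhood of $(x,0)$, and $G(x)=1$.

The terms of $G(x)$ thus form a probability distribution on pyramids, with exponential tails. Differentiating \eqref{eq:ren} shows that the mean length vector is $u(x)/D(x')$ and the mean room is $\rho(x)/D(x')$.

(a) Positivity follows. By symmetry, take $i=1$ and $j=2$. Then $u_1-u_2=(x_2-x_1)\,\partial_1D(0,0,x_3,\dots,x_m)$, and the derivative is negative by \eqref{eq:ren}.

(b) We have $1=G(\tilde x)=\E\exp\sum_in_i\log(\tilde x_i/x_i)$. Apply Jensen's inequality. It is strict because the length vectors of pyramids span $\mathbb R^m$.

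(c) The tilted $G$ equals $1$ at $\tilde x$. So the terms of the series with a given $n_1$ sum to $1/D(\tilde x';Y)=O(1)$.

(d) Concatenate $\lfloor LD(x')-C\sqrt L\rfloor$ independent pyramids, with $C$ a large constant. By Chebyshev's inequality, with probability at least $1/2$, the total length vector $\mathbf n'$ satisfies $0\le\mathbf n-\mathbf n'=O(\sqrt L)$ and the room is at least $L\rho(x)-O(\sqrt L)$. The probability of an outcome is its weight times $x^{\mathbf n'}$. Fix the most likely of the $L^{O(1)}$ values of $\mathbf n'$ within this event, and pad with singletons.
\end{proof}

Define
\[
\Delta(w)=\det(a_{i+j})_{0\le i,j\le2}=w_2w_4-w_3^2-2w_2^3 .
\]

\begin{lemma}\label{lem:pq}
Let $(p,p)$ and $(q,q,q,q)$ be critical. If $\Delta(w)\neq0$, then $(p,q,q)$ is not critical.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the linear functional on polynomials in $T$ with $\mathcal L(T^j)=a_j$, so that $D(x)=\mathcal L\prod_i(1+x_iT)$. The form $(g,h)\mapsto\mathcal L(gh)$ is non-degenerate on the three-dimensional space of polynomials of degree at most two. If $D(p,q,q)=0$, it would vanish on the plane spanned by $1+pT$ and $(1+qT)^2$, which is impossible.
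\end{proof}

\section{Intractable priors}\label{sec:hard}

\subsection{Switches}

A \deft{switch} is a poset
\[
(U\oplus A\oplus V)+(U'\oplus B\oplus V'),
\]
where $A$ and $B$ are single elements, and each of $U,V,U',V'$ is one chain or two disjoint chains. A ranking has \deft{phase} $+$ if $A$ is not after $B$, and phase $-$ if $B$ is not after $A$. The blocks of $A$ and $B$ cut the ranking into three stretches, called \deft{tiles}. The tiles use the following chains:
\[
\text{phase }+:\ (U,U'),\ (V,U'),\ (V,V');\qquad
\text{phase }-:\ (U,U'),\ (U,V'),\ (V,V').
\]

\begin{definition}
A \deft{design} gives each chain $c$ a length $\ell_c>0$. For each phase, it also gives values $x_c>0$ and durations $\tau_1,\tau_2,\tau_3>0$. The values on tile $i$ must form a critical point $x^i$, and
\[
\ell_c=\sum_{i\,:\,c\text{ in tile }i}\tau_i\,u_c(x^i).
\]
The room of tile $i$ is $r_i=\tau_i\rho(x^i)$. In phase $\pm$, we write $R_\pm=r_1+r_2+r_3$ and $\Phi_\pm=-\sum_c\ell_c\log x_c$.
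\end{definition}

\begin{lemma}\label{lem:design}
If $\Delta(w)\ne0$, there is a design with $\Phi_+=\Phi_-$ of one of two types.
\begin{enumerate}
\item[(I)] $R_+=R_-$, and in phase $\sigma=\pm1$ the rooms before $A$ and $B$ are $c_A-\delta\sigma$ and $c_B+\delta\sigma$, for constants $c_A,c_B$ and $\delta>0$.
\item[(II)] $R_+\ne R_-$, and for every small real $\eta$ we can achieve $\Phi_+-\Phi_-=\eta$ by changing the lengths and durations by $O(|\eta|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $p$ and $q$ from Lemma~\ref{lem:pq}, and let $t(p,q,q)$ be critical. Then $t\ne1$.

\emph{Suppose $t<1$.} Let $U,U'$ be single chains, and let $V,V'$ be pairs of chains. In phase $+$, give $U'$ the value $tp$ and the chains of $V$ the value $tq$. Choose a value $p'$ for $U$ and a value $q'$ for the chains of $V'$ such that $(p',tp)$ and $(tq,tq,q',q')$ are critical. Since $(tp,tp)$ and $(tq,tq,tq,tq)$ are subcritical, $p'>tp$ and $q'>tq$. Put $\tau_2=1$. By Lemma~\ref{lem:crit}(a), the equations
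\[
\tau_1\big(u_U(x^1)-u_{U'}(x^1)\big)=u_{U'}(x^2),\qquad
\tau_3\big(u_{V'}(x^3)-u_V(x^3)\big)=u_V(x^2)
\]
have positive solutions. They say that $\ell_U=\ell_{U'}$ and $\ell_V=\ell_{V'}$. We may therefore define phase $-$ by exchanging the two halves of the switch. The design has type (I), with $\delta=r_2/2$.

\emph{Suppose $t>1$.} Choose $p'>p$ and $q'>q$ such that $(p',q,q)$ and $(p,q',q')$ are critical. Let $U,V'$ be single chains of length $\alpha$, and let $V,U'$ be pairs of chains of length $\beta$, where
\[
\alpha=2\log(q'/q),\qquad \beta=\log(p'/p).
\]
In phase $+$, the single chains get the value $p'$ and the paired chains get $q$. In phase $-$, they get $p$ and $q'$. All six tiles are critical.

Write $u_{\rm s}$ and $u_{\rm p}$ for the coordinates of $u$ on a single and a paired chain of an outer tile. In phase $+$ we need $\tau_1=\tau_3=\alpha/u_{\rm s}$, and the required $\tau_2$ is positive if $\alpha u_{\rm p}<\beta u_{\rm s}$ at $(p',q,q)$. In phase $-$ we need $\tau_1=\tau_3=\beta/u_{\rm p}$, and the required $\tau_2$ is positive if $\beta u_{\rm s}<\alpha u_{\rm p}$ at $(p,q',q')$. Both inequalities are Lemma~\ref{lem:crit}(b) for these two critical points. Moreover,
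\[
\Phi_+-\Phi_-=-2\alpha\log(p'/p)+4\beta\log(q'/q)=0.
\]
The inequalities are strict, so we may vary $\alpha$ slightly while keeping the values. This gives type (II) if $R_+\ne R_-$.

Otherwise, let $R$ be the common total room. The two outer tiles have equal room, say $r_+$ in phase $+$ and $r_-$ in phase $-$, and both numbers are below $R/2$. The rooms before $(A,B)$ are $(r_+,R-r_+)$ in phase $+$ and $(R-r_-,r_-)$ in phase $-$. This is type (I), with $2\delta=R-r_+-r_-$.
\end{proof}

\subsection{Coupling the switches}

Let $k$ be a large integer, and let $L$ be a sufficiently large fixed power of $k$. The exponents in $k^{O(1)}$ below do not depend on this power. A \deft{backbone} is a poset
\[
S_0\oplus\Gamma_1\oplus S_1\oplus\dots\oplus\Gamma_m\oplus S_m,\qquad m\le3k.
\]
Each $S_g$ is a single element, and each $\Gamma_g$ is a switch with chain lengths $L\ell_c+O(1)$. Its design is that of Lemma~\ref{lem:design}, possibly perturbed as in (II), and possibly with all lengths and durations doubled.

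The elements $S_g,A_g,B_g$ are called \deft{markers}. A \deft{window} $v$ is a pair of comparable markers, together with $N_v\ge1$ new, mutually incomparable elements placed above the lower marker and below the upper one. Let $X$ be the poset generated by a backbone and some windows.

For $\sigma\in\{\pm1\}^m$, let $Z_\sigma$ be the total weight of the partitions of $X$ that have a ranking with phases $\sigma$. Then $\max_\sigma Z_\sigma\le Z(X)\le\sum_\sigma Z_\sigma$. Let $\lambda_v(\sigma)$ be the total room of the tiles between the two markers of $v$. It is an affine function of $\sigma$, bounded below by a positive constant.

\begin{lemma}\label{lem:energy}
Suppose there are $k^{O(1)}$ windows, and that $N=\sum_vN_v\le k^{O(1)}L^{3/4}$. Then, with an error of at most $k^{O(1)}\sqrt L$,
\begin{equation}\label{eq:energy}
\log Z_\sigma\approx L\sum_g\Phi_{g,\sigma_g}+\sum_vN_v\log\big(L\lambda_v(\sigma)\big).
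\end{equation}
\end{lemma}
\begin{proof}
\emph{Lower bound.} Make the markers singletons. Divide the chains of each switch so that tile $i$ receives the lengths $L\tau_iu(x^i)+O(1)$, and partition each tile as in Lemma~\ref{lem:crit}(d). These partitions of the backbone have total weight at least $\exp(L\sum_g\Phi_{g,\sigma_g}-O(k\sqrt L))$.

Now insert the window elements one at a time. Each goes into a previously unused block of a tile between its markers. Blocks of the backbone have at most four elements. So the choices for an element of window $v$ multiply the weight by at least $L\lambda_v(\sigma)-O(k\sqrt L+N)$ in total. The resulting loss in \eqref{eq:energy} is $O(N(k\sqrt L+N)/L)$.

\emph{Upper bound.} Put $y_v=N_v/(L\lambda_v(\sigma))$. For a tile $i$, let $Y_i=O(N/L)$ be the sum of $y_v$ over the windows that cover it. The number $Z_\sigma\prod_vy_v^{N_v}/N_v!$ is one term of the exponential generating function in which the window sizes range over all non-negative integers. We bound that function.

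Choose a ranking with phases $\sigma$ for each partition, and cut it at the blocks containing markers. There are $L^{O(k)}$ ways in which this can divide the chains. For each division, a marker block contributes a factor $O(1)$. By \eqref{eq:tilt}, a tile with chain lengths $\mathbf n^i$ contributes at most $e^{W(Y_i)}Z^{Y_i}(\mathbf n^i)$.

In each switch, choose $\tilde x=x+O(N/L)$ with $D(\tilde x^i;Y_i)=0$ for all three tiles. To do so, first adjust one value in the middle tile. Then, in each outer tile, adjust the value of a chain that belongs to that tile only. This is possible because $D$ is affine in each variable, with non-zero slope near $x^i$. Taylor's formula gives
\[
-\sum_cu_c(x^i)\log(\tilde x_c/x_c)=\rho(x^i)Y_i+O(N^2/L^2).
\]
By Lemma~\ref{lem:crit}(c), the switch therefore contributes at most
\[
O(1)\prod_c\tilde x_c^{-L\ell_c}
=\exp\Big(L\Phi_{g,\sigma_g}+L\sum_ir_iY_i+O(1+N^2/L)\Big).
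\]
Summed over all tiles, $L\sum r_iY_i=L\sum_vy_v\lambda_v(\sigma)=N$. Finally, Stirling's formula gives $N_v!\,y_v^{-N_v}e^{N_v}=(L\lambda_v(\sigma))^{N_v}L^{O(1)}$.
\end{proof}

\subsection{The reduction}

\begin{lemma}\label{lem:cut}
Suppose that $\Delta(w)\ne0$, and that $w_1,\dots,w_5$ can be computed to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. From a sufficiently large graph, one can construct in polynomial time a poset $X$ with two properties. The size of a maximum cut can be computed from any approximation of $Z(X)$ within a factor $8$. A maximum cut can be read from a random regular partition of $X$ with probability at least $7/8$.
\end{lemma}
\begin{proof}
Let the vertices be $1,\dots,k$, and put $N_0=\lfloor L^{3/4}\rfloor$.

\emph{Linear terms.} We can add any function $\sum_gh_g\sigma_g$ with $|h_g|\le k^{O(1)}N_0$ to \eqref{eq:energy}, up to a known constant. In type (I), add a window from $S_{g-1}$ to $A_g$ or to $B_g$. Each of its elements contributes a non-constant affine function of $\sigma_g$, and both signs are available. In type (II), perturb the design of $\Gamma_g$ so that $\Phi_+-\Phi_-=2h_g/L$. The rooms change by $O(|h_g|/L)$, which changes the last sum in \eqref{eq:energy} by at most $k^{O(1)}\sqrt L$.

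Give each of the other windows a target $m_v>0$, and use this device to subtract the affine function $\sum_vN_v\lambda_v(\sigma)/m_v$. With $\psi(t)=t-1-\log t\ge0$, we obtain
\begin{equation}\label{eq:pen}
\log Z_\sigma\approx K-\sum_vN_v\,\psi\big(\lambda_v(\sigma)/m_v\big)
\end{equation}
for a known constant $K$.

\emph{Vertices.} Vertex $i$ is represented by the $i$-th segment of the backbone. The segment will have two valid states $s_i=\pm1$ of equal total room. It will have two markers $P_i^\pm$, such that the room before $P_i^\pm$ within the segment is a constant plus $\pm\delta s_i$, with $\delta\ne0$.

In type (I), the segment is one switch, with $P_i^+=B$ and $P_i^-=A$.

In type (II), write $R_\sigma=\bar R+\delta\sigma$. Use three switches, of which the middle one is doubled. The valid states are the phases $(s_i,-s_i,s_i)$, and $P_i^+,P_i^-$ are the two inner separating elements. The rooms before them are $\bar R+\delta s_i$ and $3\bar R-\delta s_i$. The total room is $4\bar R$ in the valid states, and differs from this by at least $2|\delta|$ otherwise. Cover the segment with a window of size $k^5N_0$ and target $4\bar R$. Its penalty in \eqref{eq:pen} is zero in valid states and $\Omega(k^5N_0)$ otherwise.

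\emph{Edges.} For each edge $ij$ with $i<j$, add a window from $P_i^-$ to $P_j^+$. In valid states, its room is $c_{ij}+\delta(s_i+s_j)$, where $c_{ij}=O(k)$. Take the logarithmic mean of $c_{ij}-2\delta$ and $c_{ij}+2\delta$ as its target. Then $\psi$ takes the same value in the two states with $s_i=s_j$. When $s_i\ne s_j$, it is smaller by
\[
\gamma_{ij}=-\tfrac12\log(1-4\delta^2/c_{ij}^2)=\Omega(k^{-2}).
\]
Give the window $\lfloor N_0/\gamma_{ij}\rfloor$ elements.

\emph{Conclusion.} Choose $L$ so large that all errors, which total $k^{O(1)}\sqrt L$, are below $N_0/10$. For a known $K'$, every valid $\sigma$ satisfies
\[
\big|\log Z_\sigma-K'-N_0\operatorname{cut}(s)\big|\le N_0/10 .
\]
Valid states have total penalty $O(k^4N_0)$, so every invalid $\sigma$ has $\log Z_\sigma\le K'-N_0$. There are at most $8^k$ phase vectors. Hence $(\log Z(X)-K')/N_0$ is within $1/5$ of the size of a maximum cut. Except with probability $8^ke^{-N_0/2}$, every ranking of a random regular partition has phases that encode a maximum cut.

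The type of the design depends only on $w$. Its constants are obtained from $w_1,\dots,w_5$ by arithmetic, logarithms and simple roots of polynomials. They are needed only to inverse polynomial accuracy, so the construction takes polynomial time.
\end{proof}

\begin{theorem}\label{thm:hard}
Every effective cohesion that is not exceptional is intractable.
\end{theorem}
\begin{proof}
For the tilt $w^Y$, the coefficient $a_j$ becomes $f^{(j)}(Y)/f(Y)$. So $f(Y)^3\Delta(w^Y)$ is the Wronskian of $f,f',f''$. The Wronskian of linearly independent analytic functions is not identically zero. Fix a rational $Y>0$, within the radius of convergence, with $\Delta(w^Y)\ne0$. The series for $w^Y_j$ converge geometrically, so Lemma~\ref{lem:cut} applies to $w^Y$. Let $X$ be the resulting poset, and let $n=|X|$.

The terms of \eqref{eq:tilt} with $N\le n^2$ carry at least half of the sum. Indeed, fix $Y_1>Y$ within the radius of convergence. The $N$-th term is at most $(Y/Y_1)^Ne^{W(Y_1)}Z^{Y_1}(X)$. Comparison with the antichain gives $Z^{Y_1}(X)\le e^{O(n)}n!$, while $Z^Y(X)\ge w_1^n$.

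An $\exp(n^{1-\varepsilon})$-approximation of $Z$ yields a $2$-approximation, by applying it to an ordinal sum of polynomially many copies of the input and taking a root. Applying this to each $X+N$ with $N\le n^2$ approximates $Z^Y(X)$ within a factor $8$. That solves maximum cut, which is NP-hard \citep{GJS}.

For sampling, \eqref{eq:tilt} expresses the $w^Y$-distribution on $X$ as a mixture of the restrictions of the $w$-distributions on $X+N$. Hence, for some $N\le n^2$, a random regular partition of $X+N$ reveals a maximum cut with probability at least $3/4$. Run the sampler for every $N\le n^2$, and keep the best cut. It is maximum with probability at least $1/4$, so NP $=$ RP.
\end{proof}

\section{Random schedules}\label{sec:sched}

This section is independent of clustering. It provides the Markov chain needed for geometric masses.

\begin{definition}
A \deft{system} consists of a finite set $V$, an acyclic family of constraints of the forms $h(u)\le h(v)$ and $h(u)<h(v)$, integer floors $l_v\ge1$, and constants $c_v>0$. A \deft{schedule} is an integer vector $h\ge l$ satisfying the constraints. Its weight is $\wt(h)=\prod_vc_v^{h(v)}$. We assume that the total weight is finite, and write $\mu$ for the resulting distribution. We also put $\omega_t(h)=\prod_{v:\,h(v)>t}c_v$.
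\end{definition}

Fix an ordering of $V$ in which all constraints point forward. To \deft{scan} $h$ is to ask ``is $h(v)=t$?'' for $t=1,2,\dots$, running through $V$ in order for each $t$. A variable is \deft{placed} once the answer has been yes.

Schedules are closed under pointwise maximum and minimum. The theorem of \citet{AD}, applied to finite subsets and passed to the limit, gives
\begin{equation}\label{eq:AD}
\wt(\mathcal S)\,\wt(\mathcal S')\le\wt(\mathcal S\vee\mathcal S')\,\wt(\mathcal S\wedge\mathcal S')
\end{equation}
for any sets $\mathcal S,\mathcal S'$ of schedules. Here $\mathcal S\vee\mathcal S'$ and $\mathcal S\wedge\mathcal S'$ are the sets of pairwise maxima and minima.

\subsection{Moving one variable by one step}

\begin{lemma}\label{lem:pin}
Let $y\in V$ have no predecessor. For $a\ge l_y$, let $\Omega_a$ be the set of schedules with $h(y)=a$. Write $z_a=\wt(\Omega_a)$ and $\mu_a=\mu(\,\cdot\mid\Omega_a)$.
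\begin{enumerate}
\item[(a)] If $a'\le a\le a''$, then $z_a\ge\min(z_{a'},z_{a''})$.
\item[(b)] There is a coupling of $h\sim\mu_a$ and $h'\sim\mu_{a+1}$ with $h\le h'\le h+1$ and the following property. For $s\ge0$, the \deft{hybrid}
\[
h^s(v)=\begin{cases}h(v)&\text{if }h(v)\le s,\\ h'(v)&\text{otherwise}\end{cases}
\]
is a schedule, and every schedule $\eta$ satisfies
\[
\Pr[h^s=\eta]\le\frac{\wt(\eta)}{\omega_{s+1}(\eta)\,z_a}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply \eqref{eq:AD} to $\Omega_{a-1}+1$ and $\Omega_{a+1}$. The minima lie in $\Omega_a$, and the maxima lie in $\Omega_a+1$. Translation multiplies all weights by the same constant, so $z_{a-1}z_{a+1}\le z_a^2$. The $z_a$ are positive, and the claim follows.

(b) Give the variables $v\ne y$ independent standard exponential clocks $E_v$. We generate a sample of $\mu_a$ by scanning, with $y$ fixed at $a$. Suppose the question $(t,v)$ is reached while $v$ is unplaced. Let $p$ be the conditional probability of a yes, given the earlier answers. Add $-\log(1-p)$ to a counter $\Lambda_v$, initially zero, and answer yes if $\Lambda_v\ge E_v$. The clocks are memoryless, so the output has law $\mu_a$.

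Compare two runs on the same clocks, where the second has floors and a value of $y$ at least as large as the first. We claim that every variable is placed no later in the first run, and that until then its counter in the first run is at least its counter in the second. We use induction along the scan. The earlier answers confine each run to a product of intervals, and both ends of every interval are at least as large in the second run. Let $\mathcal S$ and $\mathcal S'$ be the sets of schedules in these two products. Applying \eqref{eq:AD} to $\mathcal S\cap\{h(v)>t\}$ and $\mathcal S'$ shows that $p$ is at least as large in the first run. This proves the claim.

Let $h$ and $h'$ be the runs for $a$ and $a+1$, with counters $\Lambda$ and $\Lambda'$. The run for $a+1$ with floors $l+1$ is the run for $h$ delayed by one level, so it outputs $h+1$. Two applications of the claim give $h\le h'\le h+1$. Writing $\Lambda_v(s)$ for the counter after level $s$, they also give
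\begin{equation}\label{eq:clock}
\Lambda'_v(s+1)\ge\Lambda_v(s)\qquad\text{whenever }h'(v)>s+1.
\end{equation}

To see that $h^s$ is a schedule, take a constraint from $u$ to $v$. If $h(v)\le s$, both variables take their values from $h$. Otherwise $h^s(v)=h'(v)$ and $h^s(u)\le h'(u)$.

Now fix $\eta$, and let $I=\{\eta\le s\}$ and $J=\{\eta\le s+1\}$. The event $h^s=\eta$ implies that $h'=\eta$ outside $J$, and it implies the event
\[
\mathcal A=\big\{\,h=\eta\text{ on }I,\quad h>s\text{ outside }I,\quad \{h'\le s+1\}=J\,\big\}.
\]
On $\mathcal A$ we have $h=s+1$ on $J\setminus I$, so $h=\eta$ on $J$. Consider the assignments to $V\setminus J$ with values at least $s+1$ that respect the floors and the constraints within $V\setminus J$, and that give $y$ the value $a$ if $y\notin J$. Let $F$ be their total weight. Then
\[
\Pr[\mathcal A]\le\wt(\eta|_J)\,F/z_a .
\]

The event $\mathcal A$ is determined by the answers for $h$ through level $s$ and for $h'$ through level $s+1$. Fix such answers, consistent with $\mathcal A$. They impose a separate condition on each clock. For $v\notin J$, the condition is $E_v>\max(\Lambda_v(s),\Lambda'_v(s+1))$, which by \eqref{eq:clock} is the condition imposed by the answers for $h'$ alone.

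The rest of $h'$ therefore has its usual conditional law. It is proportional to the weight on the assignments to $V\setminus J$ with values at least $s+2$, with $y$ at $a+1$ if $y\notin J$. Constraints coming from $J$ hold automatically. These assignments include the translates by $1$ of those counted by $F$, so their total weight is at least $\omega_{s+1}(\eta)F$. Thus $h'=\eta$ outside $J$ with conditional probability at most $\wt(\eta|_{V\setminus J})/(\omega_{s+1}(\eta)F)$. Multiply the two bounds.
\end{proof}

\subsection{Mixing}

Consider the following Markov chain $P$ on schedules. With probability $1/2$, do nothing. Otherwise, choose a variable and a sign uniformly, and propose to change the variable by $\pm1$. Reject the proposal if it is not a schedule, and apply the Metropolis rule if it is. Write
\[
\mathcal E(F)=\tfrac12\sum_{h,h'}\mu(h)P(h,h')\big(F(h)-F(h')\big)^2 .
\]
Fix $C\ge1$ with $1/C\le c_v\le C$ for all $v$. For positive integers $H$ and $j$, call $h$ \deft{$(H,j)$-tame} if $\max h\le H$, and if $|h^{-1}(t)|\le j$ and $\omega_t(h)\ge C^{-j}$ for all $t$.

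\begin{theorem}\label{thm:mix}
Let $\zeta$ be the $\mu$-probability that a schedule is not $(H,j)$-tame. Every function $F$ with values in $[0,1]$ satisfies
\[
\operatorname{Var}_\mu F\le O(|V|H^2)\,\zeta+K\,\mathcal E(F),\qquad K=(|V|H)^{O(1)}(2C)^{O(j)} .
\]
Consequently, if the chain starts from a density at most $R$ with respect to $\mu$, its total variation distance from $\mu$ after $T$ steps is $O\big(R\sqrt{|V|H^2\zeta+K/T}\big)$.
\end{theorem}
\begin{proof}
Draw $h_0$ and $g$ independently from $\mu$. We construct a random path between them. Scan $g$ through level $H$. After question $i$ we hold a schedule $h_i$ whose law, given $g$, is $\mu$ conditioned on the first $i$ answers for $g$. If $g$ is tame, the last $h_i$ equals $g$.

\emph{One question.} Fix the earlier answers, and let the next question be $(t,y)$. If $h_{i-1}$ and $g$ give the same answer, put $h_i=h_{i-1}$. Otherwise both answers are possible. All predecessors of $y$, and of the placed variables, have then been placed. So the conditional law is that of a system on the unplaced variables, in which $y$ has floor $t$ and no predecessor. We use Lemma~\ref{lem:pin} for this system, and put $z=\sum_az_a$.

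Draw $a^*>t$ with probability proportional to $z_{a^*}$. Glue the couplings of the lemma into a sequence $e_t,e_{t+1},\dots,e_{a^*}$ with $e_a\sim\mu_a$. Its two ends have the conditional laws for the answers yes and no. Draw the sequence conditionally on the appropriate end being $h_{i-1}$, and let $h_i$ be the other end. Then $h_i$ has the required law.

Given the earlier answers, a sequence with a given $a^*$ is used with probability $2z_tz_{a^*}/z^2$, and it then has the glued law. By Lemma~\ref{lem:pin}(a), $z_tz_{a^*}\le z_az$ for $t\le a\le a^*$. So the sequences with $a\le a^*\le H$ have total probability at most
\begin{equation}\label{eq:use}
2Hz_a/z .
\end{equation}

Say that the construction \emph{fails} if $g$, some $h_i$ or some $e_a$ is not tame. If all $h_i$ are tame, then always $a^*\le H$. There are $|V|H$ questions, so \eqref{eq:use} bounds the probability of failure by $O(|V|H^2)\zeta$.

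\emph{The path.} Suppose there is no failure. Join $e_{a+1}$ to $e_a$ through their hybrids for $s=t-1,\dots,H$. Such a hybrid $\eta$ has $\omega_{s+1}(\eta)=\omega_{s+1}(e_{a+1})\ge C^{-j}$, and placed variables do not enter this product. Combine \eqref{eq:use} with Lemma~\ref{lem:pin}(b), average over the earlier answers, and sum over $i$, $a$ and $s$. The expected number of occurrences of $\eta$ as a hybrid, counting only constructions that do not fail, is $O(|V|H^4)C^j\mu(\eta)$.

Consecutive hybrids differ by lowering at most $j$ variables from level $s+2$ to level $s+1$. Lower them one at a time in the fixed order of $V$. This preserves all constraints. Each value of an intermediate schedule $\eta'$ comes from $e_a$ or $e_{a+1}$, so its levels have size at most $2j$. Thus $\eta'$ can arise from at most $H4^j$ hybrids, each of probability at most $C^j\mu(\eta')$ under $\mu$. The expected number of visits to $\eta'$ is therefore $O(|V|H^5)(2C)^{2j}\mu(\eta')$.

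The path has length $O(|V|H^3j)$, and each step has transition probability at least $1/(4C|V|)$. Now $\operatorname{Var}_\mu F=\frac12\E(F(h_0)-F(g))^2$. Bound the square by $1$ on failure, and by the Cauchy--Schwarz inequality along the path otherwise. This gives the first claim.

For the second, let $RF$ be the initial density. The chain is lazy and reversible, so its spectrum lies in $[0,1]$. Hence $\mathcal E(P^TF)\le\max_{0\le x\le1}(1-x)x^{2T}\le1/T$. Apply the first claim to $P^TF$.
\end{proof}

\section{Tractable priors}\label{sec:easy}

Throughout this section, $w$ is effective and has the memoryless mass \eqref{eq:mem}. The parameters $b,d,\kappa$ are algebraic, since $w_1=b+\kappa$, $w_2=\kappa(\kappa+d)$ and $w_3=w_2(2\kappa+d)$. They can therefore be computed to any accuracy we need.

\subsection{Partial rankings}

A \deft{partial ranking} of $X$ is a ranking of a subset $S\subseteq X$. If it has $k$ blocks, its weight is $b^{\,n-|S|}\kappa^kd^{\,|S|-k}$, with $0^0=1$. We call the elements of $S$ \deft{kept} and the others \deft{dropped}.

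\begin{lemma}\label{lem:rank}
There is a polynomial time map from partial rankings to regular partitions such that the preimage of $\pi$ has total weight $w(\pi)$.
\end{lemma}
\begin{proof}
We have $W(z)=bz-\log\big(1-\sum_{j\ge1}\kappa d^{j-1}z^j/j!\big)$. So $w_{|B|}$ is the total weight of the following structures on a block $B$: a marked singleton, of weight $b$; or a partition of $B$ into cyclically ordered cells, where a cell of size $j$ has weight $\kappa d^{j-1}$.

By the facts in Section~\ref{sec:back}, a regular partition with such structures amounts to three things: the set $S$ of unmarked elements, a regular partition of $S$ into cells, and a permutation of the cells whose cycles form a regular partition of the induced poset of cells. For any poset, such permutations are in bijection with the linear extensions \citep[Theorem~1.2]{DKR}. A regular partition of $S$ together with a linear extension of its cells is a ranking of $S$.

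For the running time, we describe a bijection of their kind. Cut a linear extension greedily into maximal runs $L_1,L_2,\dots$ that are antichains. Call an element of $L_i$ essential if $i=1$ or if it lies above an element of $L_{i-1}$. Start a new cycle at each essential element whose label exceeds those of all earlier essential elements in its run. Conversely, $L_i$ is recovered as the union of the cycles of height $i$ in the induced order. Each of these cycles is written from its largest essential element, and they are sorted by that element.
\end{proof}

It remains to count and sample partial rankings.

\subsection{Intervals}

Suppose first that $d>0$. Dividing $b$, $d$ and $\kappa$ by $d$ scales all weights equally, so we assume $d=1$. Put $\xi=\kappa/(1+\kappa)$ and $\chi=b/(1+b)$. An \deft{interval schedule} consists of an integer $T$ and integers $x^-\le x^+$ for $x\in X$, such that
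\begin{equation}\label{eq:int}
0<T,\qquad 0<x^+,\qquad x^-<T,\qquad x^-<y^+\ \text{ whenever }x<y.
\end{equation}
Its weight is $\xi^T\prod_x\chi^{x^+-x^-}$. If $b=0$, we identify $x^-$ with $x^+$.

The \deft{anchor} of $x$ is $m(x)=\max(0,\max_{y\le x}y^-)$. Keep $x$ if its anchor is positive and exceeds the anchors of all $y<x$. Ranking the kept elements by their anchors gives a partial ranking.

\begin{lemma}\label{lem:int}
A random interval schedule yields a partial ranking with probability proportional to its weight. Given the partial ranking, the schedule is determined by at most $3n+1$ independent geometric variables: the gaps between $0$, the successive anchors and $T$, and the offsets of the endpoints from their anchors.
\end{lemma}
\begin{proof}
Choose $T$, a set $S$, and a strictly order preserving map $m:S\to\{1,\dots,T-1\}$. For $x\notin S$, let $m(x)$ be the largest value of $m$ on the elements of $S$ below $x$, or $0$ if there are none. By induction along the order, the interval schedules with kept set $S$ and these anchors are exactly those with
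\[
x^-=m(x)\le x^+\quad(x\in S),\qquad x^-\le m(x)<x^+\quad(x\notin S).
\]
Summing over the endpoints gives $1/(1-\chi)$ for a kept element, and $\chi/(1-\chi)^2=b/(1-\chi)$ for a dropped one. If there are $k$ blocks, summing over the $k+1$ positive gaps gives $\kappa^{k+1}$.
\end{proof}

\begin{lemma}\label{lem:tame}
There is a constant $c>0$ such that the following holds for all $\ell\ge1$, except with probability $(n\ell)^{O(1)}e^{-c\ell}$. All values of a random interval schedule lie in $[-\ell,(n+2)\ell]$, and every integer lies in $O(\ell)$ of the intervals $[x^-,x^+]$.
\end{lemma}
\begin{proof}
The first statement holds if all the geometric variables are at most $\ell$.

For the second, group the elements by anchor. A group consists of a block $B$ and a set $Q$ of dropped elements, each above some element of $B$. The group with anchor $0$ has dropped elements only. Fix a linear extension of $X$. Refine the partial ranking by cutting $B$ into consecutive pieces, and then appending any subset of $Q$ as singleton blocks, both in the fixed order. The results are valid partial rankings.

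Relative to the original, their total weight has a factor $1+\kappa$ for each possible cut, and a factor $1+\kappa/b$ for each element of $Q$. If $b=0$, then $Q$ is empty. So the gain is exponential in the size of the group. Each refined ranking arises in $O(n^2)$ ways. Indeed, once the range of new blocks is known, $B$ is the set of minimal elements in that range, or is empty for the group with anchor $0$. Hence some group is larger than $\ell$ with probability only $O(n^2)e^{-c\ell}$.

Now fix anchors with all groups of size at most $\ell$. The number of intervals containing a given integer is a sum of independent indicators. Its mean is $O(\ell)$, because the offsets have geometric tails. A Chernoff bound, and a union bound over $O(n\ell)$ integers, finish the proof.
\end{proof}

\begin{theorem}\label{thm:easy}
Every effective cohesion with a memoryless mass is tractable.
\end{theorem}
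\begin{proof}
By Lemma~\ref{lem:rank}, it suffices to treat partial rankings.

\emph{Geometric mass.} Take $\ell$ to be a large constant times $\log(2n/\varepsilon)$. Impose the floors $x^-\ge-\ell$. By Lemma~\ref{lem:tame}, this changes the distribution by an arbitrarily high power of $\varepsilon/(2n)$. After a translation, the interval schedules form a system with $c_T=\xi$, $c_{x^+}=\chi$ and $c_{x^-}=1/\chi$. If $b=0$, the single variable for $x$ has $c_x=1$.

Suppose that no integer lies in more than $r$ intervals. Then every level has at most $2r+1$ variables. Also $\omega_t\ge\xi\chi^r$ if $b>0$, and $\omega_t\ge\xi$ if $b=0$. So Theorem~\ref{thm:mix} applies with constant $C$, $H=O(n\ell)$ and $j=O(\ell)$, and with $\zeta$ an arbitrarily high power of $\varepsilon/(2n)$. From any initial density $O(n)$, the chain comes within distance $\varepsilon/(2n)$ of $\mu$ in time polynomial in $n$ and $1/\varepsilon$.

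To obtain such a start, build up $X$ as $\emptyset=X_0\subset\dots\subset X_n=X$, where the new element $x_i$ is minimal in $X_i$. Let $p_i$ be the probability that a random partial ranking of $X_i$ has first block $\{x_i\}$. Moving $x_i$ into this position changes the weight by a bounded factor and is $O(n)$-to-one. Therefore
\[
p_i=\kappa\,Z(X_{i-1})/Z(X_i)=\Omega(1/n).
\]
Given a sample for $X_{i-1}$, put $\{x_i\}$ in front, and draw gaps and offsets as in Lemma~\ref{lem:int}. For an exact sample, the result has density $O(n)$ with respect to $\mu$, apart from the negligible event that a floor is violated. Run the chain, and read off the partial ranking. The errors of the $n$ rounds add, so this is the required sampler. Estimating each $p_i$ within a factor $1\pm\varepsilon/(4n)$ by sampling gives $Z(X)=\prod_i(\kappa/p_i)$.

\emph{Exponential mass.} Let $T$ and $x^-\le x^+$ be real, again identifying $x^-$ and $x^+$ if $b=0$. The inequalities \eqref{eq:int} define a polyhedral cone. Give it the density $e^{-\varphi}$, where
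\[
\varphi=T/\kappa+\sum_x(x^+-x^-)/b,
\]
and the sum is omitted if $b=0$. The proof of Lemma~\ref{lem:int} applies with integrals in place of sums. The anchors of kept elements are almost surely distinct. For $b>0$, a kept element contributes $b$, a dropped element contributes $b^2$, and the gaps contribute $\kappa^{k+1}$. So the partial ranking has the right law, and the total integral is $\kappa b^nZ(X)$. For $b=0$ it is $\kappa Z(X)$.

Intersecting the cone with $\{\varphi\le1\}$ gives a bounded, full-dimensional polytope with $O(n^2)$ explicit facets. The integral is its volume times the factorial of its dimension. A uniform point in the polytope spans a ray with the same law as under $e^{-\varphi}$, and the partial ranking depends only on the ray. For such a polytope, the volume can be estimated, and an almost uniform point drawn, in polynomial time \citep{DFK,LV}.
\end{proof}

\section{The dichotomy}\label{sec:main}

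\begin{theorem}\label{thm:main}
Let $w$ be an effective cohesion with mass $M$. If $M$ is memoryless, then $w$ is tractable. Otherwise $w$ is intractable.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:easy}. If $M$ is not memoryless, then $w$ is not exceptional by Lemma~\ref{lem:exc}, and Theorem~\ref{thm:hard} applies.
\end{proof}

\begin{corollary}\label{cor:ex}
Let $\theta>0$ and $0<\alpha<1$ be rational.
\begin{enumerate}
\item The uniform distribution on order preserving clusterings is intractable.
\item The Ewens cohesion $\theta(j-1)!$ is tractable if $\theta=1$, and intractable otherwise.
\item The generalised gamma cohesion $\theta\prod_{i=1}^{j-1}(i-\alpha)$ is intractable.
\item The weak order extensions of a poset can be approximately counted, and almost uniformly sampled, in time polynomial in $n$ and $1/\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
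The masses in 1 and 2 are Poisson and gamma. In 3, the mass is tempered stable, with $W(z)=\theta(1-(1-z)^\alpha)/\alpha$. This stays bounded at its radius of convergence, unlike the logarithm of \eqref{eq:mem}. Item 4 is the algorithm for partial rankings with $b=0$ and $d=\kappa=1$.
\end{proof}

Items 1 and 4 show that it matters whether a linear order of the clusters is part of the output, as it is in time series alignment.

We close with a hierarchical consequence. In Kingman's coalescent with freezing, all elements start as active singletons. Each pair of active clusters merges at rate $1$, and each active cluster freezes at rate $\theta/2$. The history is a partial dendrogram in the sense of \citet{Bak}, and the final partition has the Ewens distribution \citep{Kin,Pit}.

\begin{corollary}
Assume NP $\ne$ RP, and let $\theta>0$ be rational. The coalescent with freezing, conditioned on being order preserving, can be approximately sampled in polynomial time on all posets if and only if $\theta=1$.
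\end{corollary}
\begin{proof}
The history is order preserving exactly when the final partition $\pi$ is regular. Hardness for $\theta\ne1$ follows from Corollary~\ref{cor:ex}. For $\theta=1$, first draw $\pi$. By Bayes' rule and the Ewens formula, the history given $\pi$ evolves as follows. Choose an active cluster uniformly. Merge it with a uniformly chosen other active cluster in the same block of $\pi$, or freeze it if there is none. The waiting times depend only on the number of active clusters, and are not affected by the conditioning.
\end{proof}

\section{Summing up}\label{sec:end}

We have classified the effective product priors with a non-negative mass by the complexity of order preserving sampling. The memoryless masses are tractable on all posets, and all others are intractable. The hardness needs no dissimilarity measure, so it carries over to any Bayesian model that has one of these priors and allows uninformative data.

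\subsection{Future work topics}

\subsubsection{Cohesions without a mass}
Some exceptional cohesions have no non-negative mass. One example is $w_1=1/2$ with $w_j=(j-1)!$ for $j\ge2$. Neither Theorem~\ref{thm:hard} nor Theorem~\ref{thm:easy} applies to these, and their complexity remains open.

\subsubsection{Running time and data}
Our polynomial bounds are large, and in the geometric case their degree depends on the prior. The algorithms sample the prior only. It would be useful to have faster samplers, and to know for which dissimilarity measures a memoryless prior has a tractable posterior.

\end{document}
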